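\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{A Short Proof of Stationarity and Moment Bounds\\ for Multivariate Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Debaly and Truquet proved that a multivariate autoregression of finite order has a unique stationary, non-anticipative and integrable solution under a matrix contraction condition, and that a matrix drift condition controls its moments. We derive both statements from a single Picard iteration, with no Markov embedding, companion matrix or theorem on iterated random maps. For the multivariate INGARCH model, one convexity inequality then replaces their three moment computations. It yields exponential moments under the stationarity condition alone, which answers a question they asked.
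\end{abstract}

\section{Introduction}
Many models for vectors of counts are recursions driven by independent noise. Examples are the GINAR process of \citet{Latour} and the multivariate version, due to \citet{FSTD}, of the INGARCH process of \citet{Ferland}. Their natural stability condition bears on the spectral radius of a sum of nonnegative matrices. Results that assign a scalar Lipschitz constant to each lag, such as those of \citet{DoT} and \citet{DW}, do not reach this condition. \citet{DT} reached it with a general theorem, their Theorem~2, from which they deduced their results on count models.

Their proof has four stages. The lags are stacked to form a Markov chain. The eigenvalues of a block companion matrix are located, in order to show that a long enough composition of the random maps contracts on average. A theorem of \citet{WS} then supplies the solution. Moments come from a multi-step drift inequality for the stacked chain. Later extensions, to exogenous covariates in \citet{DT2} and to periodic models with infinite memory in \citet{KCV}, also pass through the stacked recursion.

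The purpose of this note is to show that all four stages can be dropped. We let the recursion act on whole trajectories, and we measure a trajectory by taking the supremum of its moments over time, separately in each coordinate. This vector is unchanged by a time shift. The lags therefore disappear, and the two assumptions become one-step inequalities involving exactly the matrices whose spectral radii are assumed to be less than one. What remains is to sum a geometric series.

The tools are classical. Picard iteration on stationary processes was used by \citet{BM} for Hawkes processes, including multivariate ones under a spectral radius condition, and by \citet{DoT} for random fields under a scalar condition. These two arguments are the closest to ours. Contraction for a vector-valued distance goes back to \citet{Perov}; see also \citet{RCM}. Passing a moment bound to the limit by Fatou's lemma is a step we keep from \citet{DT}. No result of these papers is used below.

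Section~\ref{GEN} contains the general theorem and its proof. Section~\ref{MOD} reproves and strengthens its principal application, Theorem~4 of \citet{DT} on the linear INGARCH model. The Appendix, which is not needed for existence or for moments, removes an integrability assumption from the converse part of that application.

\section{General result}\label{GEN}

\subsection{Notations and assumptions}
Vectors are columns, $\preceq$ is the coordinatewise order, and $\rho$ denotes the spectral radius. For a vector $x$, we write $|x|_{vec}=(|x_i|)_i$ and $|x|_1=\sum_i|x_i|$. For a random vector $Z$ and $r\geq1$, we write $\|Z\|_{r,vec}=(\E^{1/r}|Z_i|^r)_i$. The only fact about matrices required in this section is that $\sum_{n\geq0}H^n$ converges to $(I-H)^{-1}$ when $\rho(H)<1$.

Let $E$ be a nonempty closed subset of $\R^k$, let $(\epsilon_t)_{t\in\Z}$ be i.i.d.\ in a measurable space $G$, and let $F:E^q\times G\to E$ be measurable. The equation to be solved is
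\begin{equation}\label{rec}
X_t=F(X_{t-1},\ldots,X_{t-q},\epsilon_t)\quad\text{a.s.},\qquad t\in\Z.
\end{equation}
A process is called non-anticipative if it is adapted to the filtration $\sigma(\epsilon_s:s\leq t)$, $t\in\Z$. The hypotheses are those of \citet{DT}.

\begin{description}
\item[A1] $F(y,\epsilon_0)$ is integrable for each $y\in E^q$.
\item[A2] For all $y,z\in E^q$,
\[
\E|F(y,\epsilon_0)-F(z,\epsilon_0)|_{vec}\preceq\sum_{j=1}^qL_j|y_j-z_j|_{vec},
\]
where the matrices $L_j$ have nonnegative entries and their sum $L$ satisfies $\rho(L)<1$.
\item[A3] For some continuous $\phi:E\to\R_+^{\bar k}$, some $r\geq1$, some $c\in\R_+^{\bar k}$ and all $y\in E^q$,
\[
\|\phi(F(y,\epsilon_0))\|_{r,vec}\preceq c+\sum_{j=1}^qD_j\phi(y_j),
\]
where the matrices $D_j$ have nonnegative entries and their sum $D$ satisfies $\rho(D)<1$.
\end{description}

\subsection{Result for autoregressions of any order}

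\begin{theo}\label{main}
Let {\bf A1} and {\bf A2} be satisfied.
\begin{enumerate}
\item Equation \eqref{rec} has exactly one stationary, non-anticipative and integrable solution $(X_t)_{t\in\Z}$, up to almost sure equality. This solution is ergodic.
\item If {\bf A3} is satisfied too, then $\|\phi(X_0)\|_{r,vec}\preceq(I-D)^{-1}c$. In particular, $\E|\phi(X_0)|_1^r<\infty$.
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item This is Theorem~2 of \citet{DT}, with an explicit bound added in point~2.
\item Closedness of $E$ is tacit in that paper: the theorem of \citet{WS} requires a complete space, and $E$ is closed in all the applications. Existence can fail without it, as $E=(0,1]$ and $F(y,\epsilon)=y/2$ show. The other conclusions do not depend on it. Indeed, by \eqref{lip} below, any solution as in point~1 is the almost sure limit of the iterates built in the proof.
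\item A change of norm does not reduce {\bf A2} to scalar Lipschitz constants with sum less than one. Take $F(y_1,y_2,\epsilon)=L_1y_1+L_2y_2+\epsilon$ with $L_1=\mathrm{diag}(3/4,0)$ and $L_2=\mathrm{diag}(0,3/4)$. Then $\rho(L)=3/4$, while for every norm on $\R^2$ both constants are at least $3/4$.
\end{enumerate}

\paragraph{Proof of Theorem \ref{main}}
For a vector-valued process $Z$ and an $E$-valued process $U$, define
\[
[Z]_r=\Big(\sup_{t\in\Z}\E^{1/r}|Z_{t,i}|^r\Big)_i,\qquad (TU)_t=F(U_{t-1},\ldots,U_{t-q},\epsilon_t).
\]
The solutions of \eqref{rec} are the fixed points of $T$. If $U$ and $V$ are non-anticipative, then so are $TU$ and $TV$, and $\epsilon_t$ is independent of $(U_s,V_s)_{s<t}$.

\begin{enumerate}
\item For such $U$ and $V$, integrating first over $\epsilon_t$ and using {\bf A2} gives
\[
\E|(TU)_t-(TV)_t|_{vec}\preceq\sum_{j=1}^qL_j\,\E|U_{t-j}-V_{t-j}|_{vec}.
\]
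Hence, whenever $[U-V]_1$ is finite,
\begin{equation}\label{lip}
[TU-TV]_1\preceq L\,[U-V]_1.
\end{equation}
If $U$ and $V$ are stationary, non-anticipative and integrable solutions, then $[U-V]_1$ is finite and $[U-V]_1\preceq L^n[U-V]_1\to0$. So there is at most one.

Fix $x\in E$, let $X^0$ be the process constantly equal to $x$, and put $X^{n+1}=TX^n$. The vector $a=[X^1-X^0]_1$ is finite by {\bf A1}, and $[X^{n+1}-X^n]_1\preceq L^na$ by \eqref{lip}. Thus $\sum_n|X^{n+1}_t-X^n_t|_1$ has finite mean for each $t$. It follows that $X^n_t$ converges almost surely to some $X_t\in E$, and that
\[
[X-X^n]_1\preceq\sum_{m\geq n}L^ma\longrightarrow0.
\]
By induction, $X^n_t=h_n(\epsilon_t,\epsilon_{t-1},\ldots)$ with $h_n$ measurable and the same for all $t$. We can therefore take $X_t=h(\epsilon_t,\epsilon_{t-1},\ldots)$, where $h=\lim_nh_n$ when the limit exists and $h=x$ otherwise. So $X$ is non-anticipative, stationary and ergodic. It is integrable because $[X-X^0]_1$ is finite, and it solves \eqref{rec} because
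\[
[TX-X]_1\preceq L\,[X-X^n]_1+[X^{n+1}-X]_1\longrightarrow0.
\]

\item Integrate first over $\epsilon_t$ again. By {\bf A3} and Minkowski's inequality,
\[
\|\phi(X^{n+1}_t)\|_{r,vec}\preceq\Big\|c+\sum_{j=1}^qD_j\phi(X^n_{t-j})\Big\|_{r,vec}\preceq c+D\,[\phi(X^n)]_r.
\]
By induction, $[\phi(X^n)]_r\preceq\sum_{m=0}^{n-1}D^mc+D^n\phi(x)$, and the right-hand side tends to $(I-D)^{-1}c$. Since $\phi(X^n_0)\to\phi(X_0)$ almost surely, Fatou's lemma gives the bound. $\square$
\end{enumerate}

\section{Multivariate count autoregressions}\label{MOD}

\subsection{The INGARCH model with linear intensity}
Let $(N^{(t)})_{t\in\Z}$ be i.i.d.\ copies of a vector $N=(N_1,\ldots,N_p)'$ of Poisson processes with unit rate and right-continuous paths. The dependence between $N_1,\ldots,N_p$ is arbitrary. Given $d\in\R_+^p$ and $p\times p$ matrices $A_j,B_j$ with nonnegative entries, the model is
\begin{equation}\label{ing}
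Y_{t,i}=N^{(t)}_i(\lambda_{t,i})\quad(1\leq i\leq p),\qquad
\lambda_t=d+\sum_{j=1}^q\big(A_j\lambda_{t-j}+B_jY_{t-j}\big).
\end{equation}
As in \citet{DT}, a solution is a process $X_t=(Y_t',\lambda_t')'$, $t\in\Z$, with values in $E=\N^p\times\R_+^p$. For $y\in E^q$, put
\[
\bar d=\begin{pmatrix}d\\d\end{pmatrix},\qquad
\Gamma_j=\begin{pmatrix}B_j&A_j\\B_j&A_j\end{pmatrix},\qquad
m(y)=\bar d+\sum_{j=1}^q\Gamma_jy_j.
\]
Then \eqref{ing} is \eqref{rec} with $\epsilon_t=N^{(t)}$, where $F_i(y,N)=N_i(m_i(y))$ for $i\leq p$ and $F_i(y,N)=m_i(y)$ for $p<i\leq2p$.

Let $M=\sum_j(A_j+B_j)$ and $\Gamma=\sum_j\Gamma_j$. With the block matrices $P=(I,\,I)'$ and $Q=(\sum_jB_j,\,\sum_jA_j)$, we have $\Gamma=PQ$ and $M=QP$. Hence $\rho(\Gamma)=\rho(M)$.

\subsection{Stationarity and exponential moments}

\begin{theo}\label{ingarch}
The following statements hold for model \eqref{ing}.
\begin{enumerate}
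\item If $\rho(M)<1$, there is exactly one stationary, non-anticipative and integrable solution.
\item This solution satisfies $\E\exp\big(\delta|Y_0|_1+\delta|\lambda_0|_1\big)<\infty$ for some $\delta>0$. In particular, it has moments of every order.
\item Conversely, if $d$ has positive coordinates and a stationary solution exists, then $\rho(M)<1$.
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item This contains the four points of Theorem~4 in \citet{DT}. There, polynomial moments rest on an estimate with Stirling numbers. Exponential moments are obtained by two further computations, one for $\sum_j(|A_j|_1+|B_j|_1)<1$ and one for $|M|_\infty<1$, where the norms are operator norms. Each of these conditions implies $\rho(M)<1$. The third note after that theorem asks whether $\rho(M)<1$ is enough, and point~2 shows that it is.
\item The use of convexity in point~2 is taken from their treatment of the case $|M|_\infty<1$. We add a rescaling of the coordinates, a standard device for nonnegative matrices, chosen so that the weights add up to exactly one.
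\item For linear Hawkes processes, \citet{Leblanc} obtained exponential moments under the spectral radius condition by means of the cluster representation. The argument below needs no branching structure, since it uses only the marginal laws of the $N_i$.
\end{enumerate}

\paragraph{Proof of Theorem \ref{ingarch}}
\begin{enumerate}
\item We have $\E F(y,N)=m(y)$, which gives {\bf A1}. Since $\E|N_i(s)-N_i(u)|=|s-u|$,
\[
\E|F(y,N)-F(z,N)|_{vec}=|m(y)-m(z)|_{vec}\preceq\sum_{j=1}^q\Gamma_j|y_j-z_j|_{vec}.
\]
This is {\bf A2} with $L_j=\Gamma_j$, so Theorem~\ref{main} applies.

\item Choose $\theta>1$ with $\theta\rho(\Gamma)<1$. Set $\eta=\log\theta$ and $v=\sum_{n\geq0}(\theta\Gamma)^n\mathbf 1$, where $\mathbf 1=(1,\ldots,1)'$. Then $v=\mathbf 1+\theta\Gamma v\succeq\mathbf 1$. Define
\[
\phi_i(x)=v_i\exp(\eta x_i/v_i),\qquad x\in E,\quad 1\leq i\leq2p.
\]
The variable $F_i(y,N)$ is Poisson or constant, with mean $m_i(y)$. For $0\leq u\leq\eta$ we have $u\leq e^u-1\leq ue^u\leq\theta u$, so in both cases $\E\exp(uF_i(y,N))\leq\exp(\theta u\,m_i(y))$. With $u=\eta/v_i$, this gives
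\begin{align*}
\E\phi_i(F(y,N))
&\leq v_i\exp\Big(\frac1{v_i}\cdot\eta\theta\bar d_i+\sum_{j,\ell}\frac{\theta\Gamma_j(i,\ell)v_\ell}{v_i}\cdot\frac{\eta y_{j,\ell}}{v_\ell}\Big)\\
&\leq e^{\eta\theta\bar d_i}+\sum_{j,\ell}\theta\Gamma_j(i,\ell)\,\phi_\ell(y_j).
\end{align*}
The second line holds by convexity, because the weights $1/v_i$ and $\theta\Gamma_j(i,\ell)v_\ell/v_i$ have sum $(\mathbf 1+\theta\Gamma v)_i/v_i=1$. Thus {\bf A3} holds with $r=1$ and $D_j=\theta\Gamma_j$, and $\E|\phi(X_0)|_1<\infty$ by Theorem~\ref{main}. Convexity with the weights $v_i/|v|_1$ gives
\[
\exp\big(\eta|X_0|_1/|v|_1\big)\leq|\phi(X_0)|_1/|v|_1,
\]
so we can take $\delta=\eta/|v|_1$.

\item Suppose first that the solution is non-anticipative and integrable. This is the case treated by \citet{DT}, and we take expectations as they do. The vector $\mu=\E\lambda_0=\E Y_0$ satisfies $\mu=d+M\mu$. Its coordinates are therefore positive, and $M\mu\preceq\kappa\mu$ for some $\kappa\in(0,1)$. Then $M^n\mu\preceq\kappa^n\mu$, so $M^n\to0$ and $\rho(M)<1$. Arbitrary solutions are covered by Lemma~\ref{nec} in the Appendix. $\square$
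\end{enumerate}

\section{Appendix}\label{APP}
The rescaling used for exponential moments also works for Laplace transforms, and gives the converse with no moment assumption. The first step of the proof is a monotone approximation of the kind found in \citet{Ferland} and \citet{AF}. The second uses the Perron--Frobenius theorem in the following form \citep[Theorem~8.3.1]{HJ}: if a square matrix $M$ has nonnegative entries, then $Mw=\rho(M)w$ for some nonzero $w\succeq0$.

\begin{lem}\label{nec}
If $d$ has positive coordinates and \eqref{ing} has any $E$-valued solution indexed by $\Z$, then $\rho(M)<1$.
\end{lem}

\paragraph{Proof of Lemma \ref{nec}}
For model \eqref{ing}, the map $T$ preserves the coordinatewise order of trajectories. The iterates $X^n=T^n0$ thus increase and are bounded above by the given solution. Their limit $(Y,\lambda)$ is $E$-valued, and it is stationary and non-anticipative as in the proof of Theorem~\ref{main}. The linear equation in \eqref{ing} passes to the limit. So does $Y^n_{t,i}=N^{(t)}_i(\lambda^n_{t,i})$, because $\lambda_{t,i}$ is independent of $N^{(t)}$ and hence almost surely not a jump time of $N_i^{(t)}$. From now on we work with this solution.

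Suppose that $\rho=\rho(M)\geq1$, and take a nonzero $w\succeq0$ with $Mw=\rho w$. Let $S=\{i:w_i>0\}$, and scale $w$ so that $w_i\geq1$ on $S$. For $0<u<1$, set
\[
\psi(u)=\max_{i\in S}\E\exp(-u\lambda_{0,i}/w_i)\in(0,1],\qquad b=\min_{i\in S}d_i/w_i>0.
\]
For $\ell\in S$, the inequality $1-e^{-s}\geq s(1-s)$, $s\geq0$, gives $1-e^{-u/w_\ell}\geq(1-u)u/w_\ell$. Together with Jensen's inequality, this yields
\[
\E\exp(-uY_{0,\ell}/w_\ell)=\E\exp\big(-\lambda_{0,\ell}(1-e^{-u/w_\ell})\big)\leq\psi(u)^{1-u}.
\]
The same upper bound holds for $\E\exp(-u\lambda_{0,\ell}/w_\ell)$, since $\psi(u)\leq1$. For $i\in S$, \eqref{ing} and $\rho\geq1$ imply
\[
\frac{\lambda_{0,i}}{w_i}\geq b+\sum_{j=1}^q\sum_{\ell\in S}\Big(\frac{A_j(i,\ell)w_\ell}{\rho w_i}\cdot\frac{\lambda_{-j,\ell}}{w_\ell}+\frac{B_j(i,\ell)w_\ell}{\rho w_i}\cdot\frac{Y_{-j,\ell}}{w_\ell}\Big),
\]
where the weights have sum $(Mw)_i/(\rho w_i)=1$. By convexity and stationarity, $\psi(u)\leq e^{-ub}\psi(u)^{1-u}$, that is, $\psi(u)\leq e^{-b}$. But $\psi(u)\to1$ as $u\to0$ by dominated convergence, a contradiction. $\square$

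\end{document}
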